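\documentclass[11pt]{article}

\usepackage{fullpage,times,amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\boxtheorem}{\hfill $\Box$}
\newenvironment{proof}{\par\noindent{\bf Proof:~~}}{\boxtheorem\par\medskip}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\area}{\mathit{area}}
\newcommand{\val}{\mathit{val}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\maj}{\mathit{maj}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\bf Area-Minimal Repairs of Connected Polygons:\\
Consistent Query Answering Is Decidable and $\PNP$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
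\maketitle

\begin{abstract}
\noindent A spatial database that violates its topological constraints can be repaired by shrinking geometries, and the natural repairs are those that lose the least area. These may form a continuum, and the least loss need not be attained. We show that this semantics can be computed exactly when geometries are plane polygons that must stay connected or, more generally, may have at most a given number (in unary) of disjoint pieces. Fix any first-order constraints and query over the usual binary topological predicates, without geometric operators. A polynomial time algorithm with an NP oracle finds the infimum of the loss, decides whether it is attained and, if so, returns the consistent answers with their exact geometries. The problem is $\PNP$-hard already for one non-overlap constraint and one range query. Without a bound on the pieces, it is undecidable for two fixed denial constraints. The main step is a normal form. A majority argument shows that minimal repairs have non-negative combinatorial curvature outside a small set of points, and this allows them to be redrawn with polynomially many curves.
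\end{abstract}

\section{Introduction}

Spatial data collected from several sources seldom satisfy all their integrity constraints. Consistent query answering (CQA) \cite{ABC99} leaves such data in place and returns the answers that hold in every minimal repair. Rodr\'{\i}guez, Bertossi and Caniup\'an \cite{RBC11} brought this approach to spatial databases. They restore consistency by shrinking geometries, and measure a repair by the area it loses. A shrunk geometry should still be a legal value of its attribute. If a land parcel is stored as one polygon, a repair should not turn it into scattered fragments.

\begin{example}\label{ex:cross}\em
Two land parcels have geometries $g_1=[0,9]\times[3,4]$ and $g_2=[4,5]\times[0,6]$. They form a cross, and violate the constraint that parcels have disjoint interiors. If parcels may fall apart, it suffices to remove the central unit square from one of them. All four arms then survive in every minimal repair.

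If parcels must stay connected, only one of them can pass through the square, and the other loses an arm. The cheapest choice is the upper arm of $g_2$, for a total loss of $3$. A query window inside that arm now has no consistent answer. There is still a continuum of minimal repairs, because the parcels can share the square in many ways, as long as together they cover it. \boxtheorem
\end{example}

\noindent Repairs of least area loss are called {\em minimal s-repairs} in \cite{RBC11}. They are presented there as the ideal semantics, and then set aside because they can form a continuum. The algorithms of \cite{RBC11} use an operational substitute, which need not minimize the loss, and apply to a small class of constraints and queries. Computability and complexity are named as the main open issues. The journal version \cite{RBC13} adds intractability results. For weighted relational repairs, $\PNP$-hardness is known \cite{LB07}. In the spatial case the first difficulty is to find any algorithm at all.

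The closest results concern the existence of regions with given properties. Schaefer, Sedgwick and \v{S}tefankovi\v{c} \cite{SSS03} showed that realizability of binary topological relations by discs is in NP, although the underlying graph drawing problem may require exponentially many crossings \cite{KM91}. Kratochv\'{\i}l and Ueckerdt \cite{KU12} proved that connecting point sets by disjoint curves inside prescribed regions is NP-complete. Minimality adds something that these problems lack. As in Example~\ref{ex:cross}, it forces regions to {\em cover} parts of the plane jointly, in general several times over. Coverings of a grid by connected polygons, mainly with two colors, are studied in \cite{Painter}. Once unions and intersections can be freely combined with connectedness, satisfiability over plane polygons is undecidable, as shown by Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev \cite{KNPZ13}.

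We show that the covering conditions produced by minimality are of a special, decidable kind. We consider polygonal geometries with a bound, in unary, on the number of disjoint pieces of each. Constraints and queries are first-order, use binary topological predicates, and contain no geometric operators. Our contributions are the following. (1) Every minimal repair can be replaced by one that has the same topological relations and is drawn with polynomially many curves, which may cross (Theorem~\ref{th:normal}). (2) The infimum of the loss, the existence of a minimal repair, the consistent answers and their exact geometries are computable in polynomial time with an NP oracle, in data complexity (Theorem~\ref{th:main}). To our knowledge, even decidability is new. (3) CQA is $\PNP$-hard for the single constraint of Example~\ref{ex:cross} and a range query (Theorem~\ref{th:hard}). We also show that the bound on the pieces cannot be dropped (Proposition~\ref{pr:undec}).

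Section~\ref{se:prel} describes the data model, and Section~\ref{se:rep} the repair semantics. The normal form is proved in Section~\ref{se:normal} and turned into an algorithm in Section~\ref{se:cqa}. Section~\ref{se:lower} contains the lower bounds, and Section~\ref{se:concl} the conclusions.

\section{Preliminaries}\label{se:prel}

We write $X^\circ$ and $\partial X$ for the interior and boundary of $X$, and $\chi$ for the Euler characteristic. Arcs, discs and homeomorphisms are piecewise linear. A {\em polygon} is a finite union of non-degenerate closed triangles whose interior is non-empty and connected. It may have holes. A {\em geometry} is a union of finitely many, possibly zero, pairwise disjoint polygons, called its {\em pieces}.

A database instance $D$ is a finite set of tuples $t=R(\bar a;g_t)$, where $\bar a$ lists thematic values, including a key, and $g_t$ is a geometry. Input geometries have rational vertices, written in binary. Each tuple has a {\em piece bound} $b_t\geq 1$, written in unary. Typical choices are $b_t=1$, or the number of pieces of $g_t$.

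A {\em topological predicate} $T(X,Y)$ is a Boolean combination of the statements that $X$, $Y$, $X^\circ\cap Y^\circ$, $\partial X\cap Y^\circ$, $X^\circ\cap\partial Y$ and $\partial X\cap\partial Y$ are empty. This covers the relations of \cite{EF91} and all the predicates of \cite{RBC11}, as well as {\it Disjoint}, which is excluded there. In particular, $\mathit{Intersects}(X,Y)$ means $X\cap Y\neq\emptyset$, and $\mathit{IIntersects}(X,Y)$ means $X^\circ\cap Y^\circ\neq\emptyset$.

Constraints and queries are first-order formulas under the active domain semantics. Their atoms are database atoms, equalities, polynomial time comparisons of thematic values, and topological predicates applied to variables or polygon constants. This includes the denial constraints and the operator-free conjunctive queries of \cite{RBC11}, such as
\begin{gather}
\overline{\forall}\,\neg\big(\mathit{LandP}(i_1;s_1)\wedge \mathit{LandP}(i_2;s_2)\wedge i_1\neq i_2\wedge \mathit{IIntersects}(s_1,s_2)\big),\label{eq:sic}\\
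\Q(i;s):\ \mathit{LandP}(i;s)\wedge\mathit{Intersects}(s,W),\label{eq:range}
\end{gather}
where $W$ is a fixed square. We study data complexity, so a finite set $\Psi$ of constraints and a query $\Q$ are fixed.

We use standard facts on plane graphs \cite[Ch.~4]{Diestel} and the following result. In it, drawings can be taken to be polygonal with finitely many crossings. Parallel edges can be allowed, by subdividing them.

\begin{theorem}[\cite{SSS03}]\label{th:sss}\em
The following problem, {\em weak realizability}, is in NP. Given a graph and a set of pairs of its edges, decide whether the graph has a drawing in the plane in which only these pairs cross. \boxtheorem
\end{theorem}

\noindent It is convenient to regard polygons as subsets of a sphere. The {\em holes} of a polygon $X$ are all the components of its complement, including the outer one. Near a point $p\in\partial X$, the set $X^\circ$ consists of some number $s(p)\geq1$ of sectors. We call $p$ a {\em pinch point} if $s(p)\geq2$.

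\begin{lemma}\label{le:poly}\em
If a polygon $X$ has $h$ holes, then $\sum_{p\in\partial X}(s(p)-1)\leq h-1$, the set $\partial X$ has at most $h$ components, and $|\chi(X^\circ)|\leq h$.
\end{lemma}

\begin{proof}
Form a bipartite multigraph on the holes and the pinch points, with an edge for each exterior sector at a pinch point. A cycle would give a Jordan curve that avoids $X^\circ$ and has sectors of $X^\circ$ on both sides. Hence the graph is a forest, which gives the first bound. Since $X$ is connected, every hole is an open disc and has a connected boundary. This gives the second bound. Finally, $\chi(X^\circ)=2-j$, where $j$ is the number of components of the complement of $X^\circ$, and $1\leq j\leq h$.
\end{proof}

\section{A Repair Semantics with Piece Bounds}\label{se:rep}

The next definition is that of s-repair in \cite{RBC11}, for polygonal geometries and with the piece bounds added. The number of vertices or holes of a repaired geometry is not restricted, and its coordinates may be any real numbers.

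\begin{definition}\label{de:repair}\em
A {\em repair} of $D$ is an instance $D'\models\Psi$ obtained by replacing each $g_t$ by a geometry $g'_t\subseteq g_t$ with at most $b_t$ pieces. Its {\em loss} is $\sum_t(\area(g_t)-\area(g'_t))$. We denote by $\Delta^*$ the infimum of the losses of all repairs. A repair is {\em minimal} if its loss is $\Delta^*$. \boxtheorem
\end{definition}

\begin{definition}\em
A {\em candidate answer} to $\Q(\bar x;s_1,\ldots,s_l)$ consists of thematic values $\bar a$ and tuples $t_1,\ldots,t_l\in D$. It {\em holds} in a repair $D'$ if $D'\models\Q(\bar a;g'_{t_1},\ldots,g'_{t_l})$.

(a) Suppose that $D$ has a minimal repair. The {\em core} of $t$ is the intersection $g^*_t$ of the sets $g'_t$ over all minimal repairs. A candidate is a {\em consistent answer} if it holds in every minimal repair. It is returned as $\langle\bar a;g^*_{t_1},\ldots,g^*_{t_l}\rangle$.

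(b) Suppose that $D$ has a repair. A candidate is a {\em robust answer} if, for some $\varepsilon>0$, it holds in every repair with loss at most $\Delta^*+\varepsilon$. \boxtheorem
\end{definition}

\noindent Part (a) follows \cite{RBC11}, where geometries are retrieved together with their keys. Part (b) remains meaningful when the infimum is not attained. The decision problem {\em CQA} asks whether $D$ has a minimal repair and a given candidate is a consistent answer.

\begin{example}\em
In Example~\ref{ex:cross} with piece bounds $1$, the core of the second parcel is its lower arm. The core of the first consists of its two arms and the top side of the central square. For another instance, take two lakes that touch, and the constraint that lakes do not intersect. Then $\Delta^*=0$, and there is no minimal repair. \boxtheorem
\end{example}

\noindent We now restate the problem in topological terms. Create $b_t$ {\em slots} for each tuple $t$, and one slot for each polygon constant in $\Psi$ or $\Q$. Let $n$ be the number of slots, and let $P_i$ be the original geometry, or the constant, to which slot $i$ belongs. Take a triangle $\Omega$ with all the $P_i$ in its interior. In polynomial time, triangulate $\Omega$, without subdividing its sides, so that each $P_i$ is a union of triangles. Gluing one more triangle $c_\infty$ to $\partial\Omega$ gives a triangulation $\T$ of a sphere $\Sph$. The slots and the closed triangles of $\T$ are the {\em objects}. They form a set $I$ of size $N$.

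\begin{definition}\em
A {\em straight layout} is a family $X=(X_x)_{x\in I}$ such that $X_c=c$ for every triangle $c$, and $X_i$ is empty or a polygon contained in $P_i$ for every slot $i$. A {\em layout} is the image of a straight layout under a homeomorphism of $\Sph$. Its {\em table} records, for every $(x,y)\in I^2$, the truth values of the three {\em entries}
\[
\mbox{(T1)}\ \ X_x^\circ\cap X_y^\circ=\emptyset,\qquad
\mbox{(T2)}\ \ X_x\subseteq X_y,\qquad
\mbox{(T3)}\ \ \partial X_x\cap\partial X_y=\emptyset .
\]
A {\em face} of $X$ is a component of $\Sph\smallsetminus\bigcup_x\partial X_x$. Its {\em type} is the set of objects $x$ such that $X_x$ contains it. \boxtheorem
\end{definition}

\noindent A straight layout {\em describes} an instance if the slots of each tuple hold pairwise disjoint sets and the slot of each constant holds that constant. The geometry of a tuple is then the union over its slots. Every repair is described in this way. Its loss is a number that depends only on the input, minus $\area(X):=\sum_i\area(X_i)$, where the sum is over the slots.

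\begin{lemma}\label{le:table}\em
From the table of a straight layout one can decide in polynomial time whether the layout describes a repair, and whether a given candidate holds in that repair.
\end{lemma}

\begin{proof}
Let $X,Y$ be polygons. Since $Y^\circ$ is connected, it meets $\partial X$ exactly when it meets $X^\circ$ and $Y\not\subseteq X$. So the table determines all four intersections for any two slots. A slot $x$ is empty exactly when (T1) holds for $(x,x)$. The interior and the boundary of a geometry are the unions of those of its pieces, and two geometries are equal exactly when they have the same pieces. Finally, $X_i=P_i$ exactly when $X_i$ contains every triangle of $P_i$. It remains to evaluate fixed first-order formulas.
\end{proof}

\noindent We call a table {\em good} if it passes the first test of Lemma~\ref{le:table}. The {\em profile} $k=(k_c)$ of a layout gives, for each triangle $c$, the largest number of slots in the type of a face inside $X_c$. Note that $k_{c_\infty}=0$. The layout is {\em level} if, for every $c$, all the faces inside $X_c$ have exactly $k_c$ slots. Put
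\[
\val(k)=\sum_{c\neq c_\infty}k_c\cdot\area(c).
\]
If $D$ has a repair, let $\opt$ be the largest value $\val(k)$ over the finitely many profiles of layouts with a good table.

\begin{lemma}\label{le:stretch}\em
Let $X$ be a straight layout with profile $k$. (a) $\area(X)\leq\val(k)$, with equality exactly when $X$ is level. (b) There are straight layouts with the same table as $X$ and area arbitrarily close to $\val(k)$. (c) $X$ describes a minimal repair exactly when it has a good table, is level, and $\val(k)=\opt$.
\end{lemma}

\begin{proof}
For (a), integrate the number of slots that cover a point. For (b), choose in each $c\neq c_\infty$ a small triangle inside a face with $k_c$ slots. Apply a homeomorphism of $c$ that fixes $\partial c$ and expands the small triangle to almost all of $c$. By (a) and (b), $\opt$ is the supremum of the areas of the layouts that describe repairs, and (c) follows.
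\end{proof}

\section{A Normal Form for Minimal Repairs}\label{se:normal}

By Lemma~\ref{le:stretch}, we have to decide whether a level layout exists. This is a condition on all the objects at once, and it does not visibly bound the complexity of the layout. In this section we obtain a bound from optimality.

The {\em state} of a point in a layout is the function $I\to\{\mathit{in},\mathit{bd},\mathit{out}\}$ that tells whether the point lies in the interior, on the boundary, or outside of each $X_x$. An entry (T1), (T2) or (T3) for $(x,y)$ is false exactly when it has a {\em witness}. This is a point whose state has at $(x,y)$ the values $(\mathit{in},\mathit{in})$, $(\mathit{in},\mathit{out})$ or $(\mathit{bd},\mathit{bd})$, respectively.

\begin{definition}\em
A {\em pattern} $\pi$ consists of a set of states and an assignment $\tau$ of truth values to all entries, such that (T1) is true for every slot $i$ and triangle $c\not\subseteq P_i$. A layout {\em fits} $\pi$ if its table is $\tau$ and every state of $\pi$ is the state of some point.

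A {\em weighting} gives each slot a weight $w_i\in\{0,1\}$ and each triangle an integer weight $w_c\in[-n,0]$, with $w_{c_\infty}=0$. For $A\subseteq I$ let $w(A)=\sum_{x\in A}w_x$. The weight of a face is that of its type. A layout is {\em balanced} if all its faces have weight $0$.

The pair $(\pi,w)$ is {\em tight} if some balanced layout fits $\pi$, and no layout that fits $\pi$ has a face of positive weight. \boxtheorem
\end{definition}

\noindent Two weightings will be used. The weighting $w^k$ gives weight $1$ to every slot and $-k_c$ to every triangle $c$. For it, balanced means level with profile $k$, and tightness will follow from minimality. For the zero weighting, $(\pi,0)$ is tight as soon as some layout fits $\pi$.

For the rest of this section, $(\pi,w)$ is tight. ``Polynomial'' means bounded by a fixed polynomial in $N$ and the number of states of $\pi$. A {\em marked layout} is a layout that fits $\pi$, together with a finite set $S$ of {\em marked} points, such that:
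\begin{itemize}
\item[(M1)] $S$ contains the images of the vertices of $\T$, a point with each state of $\pi$, and a witness for each false entry;
\item[(M2)] for every $x$, the set $S$ contains all the pinch points of $X_x$ and meets every component of $\partial X_x$.
\end{itemize}
By (M1) for the pairs $(x,x)$, every non-empty $X_x$ has a marked interior point.

\subsection{Local Changes}

\begin{lemma}\label{le:holes}\em
There is a balanced marked layout with polynomially many marked points, in which every object has polynomially many holes.
\end{lemma}

\begin{proof}
Take a balanced layout $X$ that fits $\pi$, and a polynomial set $S_0$ that satisfies (M1). For each $x$ and each $p\in S_0\cap\partial X_x$, choose a point in a hole of $X_x$ that has $p$ on its boundary. Let $S_1$ consist of $S_0$ and these points. For non-empty $X_x$, let $X'_x$ be the union of $X_x$ and all its holes that contain no point of $S_1$. Empty sets stay empty.

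Each non-empty $X'_x$ is a polygon with at most $|S_1|$ holes, and $\partial X'_x\subseteq\partial X_x$. Triangles do not change, since the only hole of a triangle contains a point of $S_0$. The states of the points of $S_0$ do not change either, so false entries remain false. We check the true entries for non-empty $X_x$ and $X_y$.

For (T1), the connected set $X_y^\circ$ lies in a hole of $X_x$. It contains a point of $S_0$, so this hole is not filled. Hence $(X'_x)^\circ$ misses $X_y$. In turn, $(X'_x)^\circ$ lies in a hole of $X_y$ and contains a point of $S_0$, so it misses $X'_y$. For (T2), take a point outside $X_y$ in a filled hole of $X_x$. The hole of $X_y$ that contains the point is a subset of that hole of $X_x$, so it is filled too. Entry (T3) is preserved because boundaries only shrink.

Thus $X'$ is a layout that fits $\pi$. Points have only gained slots, so every face has weight at least $0$. By tightness, $X'$ is balanced. By Lemma~\ref{le:poly}, polynomially many further marks give (M2).
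\end{proof}

\noindent The next lemma describes the only kind of change we make from now on. A set $A\subseteq I$ is {\em legal} if it contains exactly one triangle and satisfies these conditions:
\begin{itemize}
\item if (T1) is true for $(x,y)$ in $\tau$, then $x\notin A$ or $y\notin A$;
\item if (T2) is true for $(x,y)$ in $\tau$, then $x\notin A$ or $y\in A$.
\end{itemize}
The types in a layout that fits $\pi$ are legal. A {\em chord} of a closed disc is a simple arc through its interior that joins two distinct boundary points.

\begin{lemma}\label{le:surgery}\em
In a marked layout, let $Z$ be a closed disc with no marked point in $Z^\circ$. Call $x$ {\em active} if $\partial X_x$ meets $Z^\circ$. Suppose that the boundary of each active object meets $Z^\circ$ in a single chord, and that these chords have a common point $p\in Z^\circ$. Replace each chord by a chord with the same ends, and change $X_x$ inside $Z$ accordingly.

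If all the resulting faces have legal types, then the result is a marked layout with the same marked points. Each object keeps its number of holes.
\end{lemma}

\begin{proof}
Each $X_x$ is moved by its own homeomorphism of $\Sph$, which is the identity outside $Z^\circ$. This preserves the states of marked points, and hence the false entries. It also preserves (M2) and the number of holes. True entries (T1) and (T2) are preserved because the faces are legal. A new contact between two boundaries can only involve active objects, whose boundaries already met at $p$. So true entries (T3) are preserved.

Since $p$ is not a vertex of the triangulation, either no triangle is active, or two are and they have the same chord. In the latter case their new chords coincide, because each face lies in exactly one triangle. So all the triangles are moved by a single homeomorphism, and the result is a layout.
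\end{proof}

\noindent The {\em map} of a marked layout is the union of all the boundaries and marked points, regarded as a plane graph without loops in which every marked point is a vertex. An edge separates two faces with different types $A$ and $B$. Its {\em label} is the symmetric difference $A\sd B$, which is the set of objects whose boundary contains the edge.

Lemma~\ref{le:surgery} applies to a thin lens around an edge, with its tips at the ends of the edge. By (M2), it also applies to a small disc around an unmarked vertex. If such a vertex has degree greater than three, replace its star inside the disc by a plane tree with the same leaves and internal degrees three. Route each chord along the tree, and discard the parts of the tree that are not used. This creates no new type.

We may therefore fix a balanced marked layout $X$, as in Lemma~\ref{le:holes}, in which every unmarked vertex has degree two or three.

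\subsection{Curvature}

Let $\maj(A,B,C)$ be the set of objects that belong to at least two of $A,B,C$. Clauses with two literals are preserved by this operation, a classical fact \cite{Sch78}: among three assignments that satisfy a clause, two satisfy the same literal. Therefore,
\begin{equation}\label{eq:maj}
\mbox{if $A,B,C$ are legal and $A\cup B\cup C$ contains at most two triangles, then $\maj(A,B,C)$ is legal.}
\end{equation}
For an unmarked vertex $v$ with surrounding types $A,B,C$, put $M_v=\maj(A,B,C)$. A vertex of degree two is treated as having types $A,B,B$. We call $v$ {\em curved} if $w(M_v)<0$, and {\em flat} if $w(M_v)=0$.

\begin{example}\em
Take the weighting $w^k$. If $k_c=1$ and three parcels meet at a point inside $c$, then the types are $\{c,1\}$, $\{c,2\}$ and $\{c,3\}$. Their majority $\{c\}$ has weight $-1$, so the vertex is curved. If $k_c=2$ and the types are $\{c,1,2\}$, $\{c,2,3\}$ and $\{c,1,3\}$, then the majority has weight $1$. Such a vertex cannot occur in a minimal repair. The three regions already overlap in pairs, so each could grow a little without changing any binary relation. \boxtheorem
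\end{example}

\noindent The next lemma is a discrete Gauss--Bonnet argument. It integrates the weight with respect to the Euler characteristic, in the sense of \cite{Viro88}.

\begin{lemma}\label{le:curv}\em
Every unmarked vertex of $X$ is flat or curved, and only polynomially many are curved.
\end{lemma}

\begin{proof}
An unmarked vertex $v$ lies in at most two triangles, so $M_v$ is legal by (\ref{eq:maj}). If $v$ has degree two, then $M_v=B$ and $v$ is flat. Otherwise, replace $v$ by a small triangular face of type $M_v$. An object that belongs to exactly one of $A,B,C$ loses a corner, and an object that belongs to exactly two gains the new face. In both cases its boundary remains a chord. By Lemma~\ref{le:surgery} the result fits $\pi$, and tightness gives $w(M_v)\leq0$.

We now count in the unchanged layout $X$, ignoring isolated vertices. Each $X_x^\circ$ is a disjoint union of faces, open edges and vertices. An edge or vertex lies in $X_x^\circ$ exactly when $x$ belongs to all the types around it. The Euler characteristic with compact supports is additive over such a decomposition. It is $1$ on a point, is $-1$ on an open edge, and equals $\chi$ on the faces and on $X_x^\circ$.

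Multiply by $w_x$ and sum over $x$. The faces contribute nothing, because each has weight $0$. Assigning half of each edge to each of its ends, we obtain
\begin{equation}\label{eq:gb}
\sum_{x\in I}w_x\,\chi(X_x^\circ)=\sum_v\kappa(v),\qquad
\kappa(v)=w(A_1\cap\cdots\cap A_d)-\frac12\sum_{j=1}^{d}w(A_j\cap A_{j+1}),
\end{equation}
where $A_1,\ldots,A_d$ are the types around $v$ in cyclic order. The sum on the left has polynomial absolute value, by Lemmas~\ref{le:poly} and~\ref{le:holes}.

Let $v$ be marked. Since $w(A_j)=0$, we have $-w(A_j\cap A_{j+1})=w(A_j\smallsetminus A_{j+1})$. An object $x$ belongs to $A_j\smallsetminus A_{j+1}$ for exactly $s_x(v)$ indices $j$. Here $s_x(v)$ is the number of sectors of $X_x$ at $v$ if $v\in\partial X_x$, and is $0$ otherwise. Thus $|\kappa(v)|\leq\sum_x|w_x|(1+s_x(v))$, which is polynomial by Lemma~\ref{le:poly}.

Let $v$ be unmarked. Then
\[
w(M_v)=w(A\cap B)+w(B\cap C)+w(C\cap A)-2\,w(A\cap B\cap C),
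\]
and so $\kappa(v)=-w(M_v)/2$. For degree two, both sides of the last equality are $0$. Hence flat vertices contribute $0$ to (\ref{eq:gb}), and each curved vertex contributes at least $1/2$. Since there are polynomially many marked vertices, the bound follows.
\end{proof}

\subsection{Eliminating Flat Vertices}

The number of flat vertices is not bounded. We show that at a flat vertex, groups of boundaries of total weight zero merely join or part, and that these groups can be drawn apart from each other.

A set $M$ is {\em between} $A$ and $B$ if $A\cap B\subseteq M\subseteq A\cup B$. Let $\Lat(A,B)$ be the family of legal sets of weight $0$ between $A$ and $B$, ordered by inclusion of the sets $A\sd M$. The proof of the next lemma is the usual uncrossing argument, as in the decomposition of Dulmage and Mendelsohn \cite{DM58}.

\begin{lemma}\label{le:lattice}\em
If an edge of $X$ separates the types $A$ and $B$, then $\{A\sd M : M\in\Lat(A,B)\}$ is closed under intersection and union. Hence $\Lat(A,B)$ is a distributive lattice with least element $A$ and greatest element $B$.
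\end{lemma}

\begin{proof}
Let $M\neq A,B$ be any legal set between $A$ and $B$. In a lens, replace the edge by two parallel edges with labels $A\sd M$ and $M\sd B$. The face between them has type $M$. By Lemma~\ref{le:surgery} and tightness, $w(M)\leq0$.

Now let $M,M'\in\Lat(A,B)$. The intersection and the union of $A\sd M$ and $A\sd M'$ correspond to the sets $\maj(A,M,M')$ and $\maj(B,M,M')$. Both lie between $A$ and $B$, and both are legal by (\ref{eq:maj}). Their weights are at most $0$ and add up to $w(M)+w(M')=0$. So both weights are $0$.
\end{proof}

\noindent A maximal chain $A=M_0<M_1<\cdots<M_r=B$ of $\Lat(A,B)$ can be drawn as a {\em bundle} of $r$ parallel {\em strands}. The $j$-th strand has label $M_{j-1}\sd M_j$, and the labels partition $A\sd B$. A {\em crossing} is a vertex of degree four at which opposite edges have the same label and the two labels are disjoint.

By Birkhoff's theorem \cite{Bir37}, the maximal chains of a finite distributive lattice correspond to the linear extensions of a partial order. Any two linear extensions are connected by adjacent transpositions. One transposition replaces $M_{j-1}<M_j<M_{j+1}$ by $M_{j-1}<M'_j<M_{j+1}$, where $M_j$ and $M'_j$ have meet $M_{j-1}$ and join $M_{j+1}$. This exchanges the labels of two adjacent strands. Consequently, {\em a bundle can be changed into any other bundle of the same lattice by a sequence of crossings, using only types in that lattice.}

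\begin{theorem}\label{th:normal}\em
If $(\pi,w)$ is tight, then there is a balanced marked layout with polynomially many marked vertices, each of polynomial degree, in which every unmarked vertex has degree two or is a crossing.
\end{theorem}

\begin{proof}
Start from $X$ and mark its curved vertices. By Lemma~\ref{le:curv}, the number of marks remains polynomial and all the unmarked vertices are flat. Inside a lens, replace each edge by a bundle whose strands have the same ends as the edge. By Lemma~\ref{le:surgery}, the result is a balanced marked layout.

Consider a flat vertex $v$ whose types in $X$ were $A,B,C$, and let $M=M_v$. Three bundles enter a small disc around $v$, one for each of $\Lat(A,B)$, $\Lat(B,C)$ and $\Lat(C,A)$. The second bundle is empty if $B=C$. The set $M$ belongs to all three lattices, because it is legal, has weight $0$, and lies between any two of $A,B,C$.

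The interval between $A$ and $M$ consists of the same sets in $\Lat(A,B)$ and in $\Lat(C,A)$, namely the legal sets of weight $0$ between $A$ and $M$. Choose a maximal chain $\alpha$ from $M$ to $A$ in this interval. In the same way, choose $\beta$ from $M$ to $B$ and $\gamma$ from $M$ to $C$. Then $\alpha^{-1}\beta$, $\beta^{-1}\gamma$ and $\gamma^{-1}\alpha$ are maximal chains of the three lattices, where $^{-1}$ denotes reversal.

We redraw the disc in two stages. In an outer annulus, we use crossings to change the three bundles into those of the three chosen chains. Along the inner circle of the annulus, the types now read
\[
A\cdots M\cdots B\cdots M\cdots C\cdots M\cdots A .
\]
On the two sides of the face of type $A$ we see the strands of $\alpha$, in mirror order. Inside the inner circle, join corresponding strands by nested arcs. Do the same for $\beta$ around $B$, and for $\gamma$ around $C$. These arcs are disjoint, and the central face has type $M$.

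The sets $A\sd M$, $B\sd M$ and $C\sd M$ partition the active objects. So the boundary of an active object enters along one strand, follows one of the new arcs, and leaves along a strand of another bundle. It is a chord with the same ends as before. All the faces are legal and have weight $0$. By Lemma~\ref{le:surgery}, we again have a balanced marked layout, and $v$ has been replaced by crossings.

Do this at all the flat vertices, in disjoint discs. Since labels are non-empty, a marked vertex $u$ has degree at most $2\sum_x s_x(u)$, which is polynomial.
\end{proof}

\noindent In such a layout, follow the edges straight through the unmarked vertices. We call the resulting curves {\em ropes}. A rope has a constant label, and each object in the label stays on one side of it. A rope does not cross itself, since the labels at a crossing are disjoint. A closed rope without a marked point would be a component of some $\partial X_x$, which (M2) excludes. So every rope ends at marked vertices, and {\em there are polynomially many ropes}.

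\section{Sketch-Based CQA}\label{se:cqa}

Theorem~\ref{th:normal} bounds the number of ropes, but not the number of crossings. Our certificates therefore record the ropes and leave the crossings to Theorem~\ref{th:sss}. This is possible because balance has become a property of each single rope. The use of weak realizability to draw several planar graphs at once goes back to \cite{GJPSS06}. Triangulations are used to fix an embedding also in \cite{KU12}.

\subsection{Properties of Sketches}

For a pattern $\pi$, let $\mathcal{J}$ be the family that contains the set $J_0$ of all triangles, and the set $\{c_\infty,x,y\}$ for every pair $(x,y)$ such that $x=y$ or some entry for $(x,y)$ is true in $\tau$.

\begin{definition}\em
A {\em sketch} for $(\pi,w)$ has two parts. The first is a simple graph on a vertex set $V$. Its edges, also called ropes, are directed, and each rope $e$ carries two disjoint sets $L_e,R_e\subseteq I$. The second part consists of an oriented simplicial sphere $H_J$ with vertex set $V$ for each $J\in\mathcal{J}$, and a union $Y_x^J$ of closed faces of $H_J$ for each $x\in J$. Every rope $e$ with $(L_e\cup R_e)\cap J\neq\emptyset$ is an edge of $H_J$. The other edges of $H_J$ are {\em private} to $H_J$. We require:
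\begin{itemize}
\item[(S1)] $Y_x^J$ is empty or has a connected interior. Its boundary edges are exactly the ropes $e$ with $x\in L_e\cup R_e$. It lies to the left of $e$ if $x\in L_e$, and to the right if $x\in R_e$.
\item[(S2)] Whether a vertex lies in the interior, on the boundary or outside of $Y_x^J$ does not depend on $J$. The states so defined include those of $\pi$ and a witness for each false entry.
\item[(S3)] Each true entry for $(x,y)$ holds for $Y_x^J$ and $Y_y^J$, where $J=\{c_\infty,x,y\}$.
\item[(S4)] The sets $Y_c^{J_0}$ exhibit $H_{J_0}$ as a subdivision of $\T$, with $Y_c^{J_0}$ corresponding to $c$.
\item[(S5)] $w(L_e)=w(R_e)$ for every rope $e$.
\end{itemize}
The sketch is {\em realizable} if the multigraph of all ropes and private edges has a drawing in which no two edges of the same $H_J$ cross. \boxtheorem
\end{definition}

\noindent Conditions (S1)--(S5) can be checked in polynomial time, and realizability is an instance of weak realizability.

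\begin{lemma}\label{le:sound}\em
If $(\pi,w)$ has a realizable sketch, then some balanced layout fits $\pi$.
\end{lemma}

\begin{proof}
Regard the drawing as lying in $\Sph$. The graph of $H_J$ is $3$-connected and is drawn without crossings. By Whitney's theorem, its drawing extends to a homeomorphism $h_J:H_J\to\Sph$.

For fixed $x$, the sets $h_J(Y_x^J)$ with $x\in J$ have the same boundary, by (S1). So any two of them are equal, or each is the closure of the complement of the other. Some vertex is not on this boundary: either (S2) provides an interior one, or (S3) makes the boundary empty. Its position does not depend on $J$, so the sets are equal. Call this set $X_x$.

By (S4), the sets $X_c$ are the image of $\T$ under a homeomorphism. By (S2) and (S3), the table of $X$ is $\tau$ and all the states of $\pi$ occur. The true entries (T1) confine each slot $i$ to the image of $P_i$. So $X$ is a layout that fits $\pi$.

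Take a rope on the boundary of $X_{c_\infty}$. It belongs to every $H_J$, and $Y^J_{c_\infty}$ lies on the same side of it for every $J$. Hence the maps $h_J$ all preserve orientation or all reverse it. It follows that, when a point moves across a rope $e$ away from vertices and crossings, its weight changes by $\pm(w(L_e)-w(R_e))=0$. So all faces have the same weight. The face inside $X_{c_\infty}$ has weight $0$.
\end{proof}

\begin{lemma}\label{le:complete}\em
If $(\pi,w)$ is tight, then it has a realizable sketch of polynomial size.
\end{lemma}

\begin{proof}
Take the layout of Theorem~\ref{th:normal}. Subdivide each rope twice, away from the crossings, to obtain a simple graph. Let $V$ consist of the marked and the subdividing points. Direct each rope $e$, and let $L_e$ and $R_e$ be the objects of its label that lie to its left and right. The faces on both sides have weight $0$, which gives (S5).

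Suppose that two ropes cross, with $x$ in one label and $y$ in the other. Then $x\neq y$, and near the crossing there are witnesses for all the entries for $(x,y)$ and $(y,x)$. On the other hand, any two distinct members of a set $J\in\mathcal{J}$ have a true entry in one of the two orders. Indeed, (T1) holds for distinct triangles, and for $c_\infty$ and any other object.

So the ropes whose labels meet $J$ form a plane graph on $V$. Add private edges to make it a maximal plane graph $H_J$, oriented as $\Sph$ is, and put $Y_x^J=X_x$. Conditions (S1)--(S4) hold by construction and by (M1). After a small perturbation of the private edges, we have a drawing that shows realizability. The size is polynomial, since $|\mathcal{J}|\leq N^2+1$ and each $H_J$ has fewer than $3|V|$ edges.
\end{proof}

\begin{corollary}\label{co:np}\em
There is an NP test which, given $\T$, the sets $P_i$ and a pair $(\pi,w)$, accepts whenever $(\pi,w)$ is tight, and accepts only if some balanced layout fits $\pi$.
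\end{corollary}

\begin{proof}
Guess a sketch within the size bound of Lemma~\ref{le:complete}, check (S1)--(S5), and apply Theorem~\ref{th:sss}. Lemmas~\ref{le:complete} and~\ref{le:sound} give the two properties.
\end{proof}

\subsection{Computing Consistent Answers and Cores}

Corollary~\ref{co:np} does not decide the existence of level layouts for an arbitrary profile. We first compute $\opt$ with the zero weighting, and ask for level layouts only at that value.

\begin{theorem}\label{th:main}\em
Fix constraints $\Psi$ and a query $\Q$ as in Section~\ref{se:prel}. There is a polynomial time algorithm with an NP oracle which, given an instance $D$ with piece bounds in unary:
\begin{itemize}
\item[(a)] decides whether $D$ has a repair and, if so, computes the rational number $\Delta^*$ and the robust answers;
\item[(b)] decides whether $D$ has a minimal repair and, if so, computes the consistent answers and the core of every tuple.
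\end{itemize}
Each core is a union of closed simplices of $\T$.
\end{theorem}

\begin{proof}
A pattern {\em displays} a vector $k$ if, for each triangle $c$, it has a state without the value $\mathit{bd}$ in which the objects with value $\mathit{in}$ are $c$ and exactly $k_c$ slots. Every layout that fits such a pattern has profile at least $k$. A {\em side condition} $\varphi$ is a polynomial time condition on the table of a layout, possibly together with the demand that some point have a state with a given polynomial time property.

For $\omega\in\{0,1\}$ and a rational $\lambda$, the NP procedure $O_\omega(\lambda,\varphi)$ works as follows. It guesses a vector $k$ with entries in $\{0,\ldots,n\}$, $k_{c_\infty}=0$ and $\val(k)\geq\lambda$. It guesses a pattern $\pi$ with at most $N+1$ states that has a good table, displays $k$, and meets $\varphi$. Then it runs the test of Corollary~\ref{co:np} on $(\pi,\omega\cdot w^k)$.

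\smallskip
\noindent{\em Claim 1. $O_0(\lambda,\varphi)$ accepts exactly when some layout has a good table, satisfies $\varphi$, and has a profile of value at least $\lambda$.}

If the procedure accepts, then some layout fits $\pi$, and this layout is as required. Conversely, read $k$ and $\pi$ from such a layout. Then $(\pi,0)$ is tight, so the test accepts.

\smallskip
\noindent{\em Claim 2. $O_1(\opt,\varphi)$ accepts exactly when some straight layout that satisfies $\varphi$ describes a minimal repair.}

If the procedure accepts, then a layout that is balanced for $w^k$ fits $\pi$. It is level with profile $k$, and $\val(k)\geq\opt$. After it is straightened by a homeomorphism, it describes a minimal repair, by Lemma~\ref{le:stretch}.

Conversely, read $k$ and $\pi$ from the layout of a minimal repair. By Lemma~\ref{le:stretch}, this layout is balanced for $w^k$ and $\val(k)=\opt$. Suppose that some layout that fits $\pi$ had a face of positive weight. Its table would be good, and its profile would be at least $k$, and larger at some triangle $c\neq c_\infty$. This contradicts the definition of $\opt$. So $(\pi,w^k)$ is tight, and the test accepts.

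\smallskip
(a) A repair exists exactly when $O_0(0,\mathit{true})$ accepts. Let $q$ be a common denominator of the areas of the triangles in $\Omega$, with polynomially many bits. Every $\val(k)$ is a multiple of $1/q$ between $0$ and $n\cdot\area(\Omega)$. Binary search with Claim~1 finds $\opt$, and hence $\Delta^*$.

There are polynomially many candidates. For each, let $\varphi$ say that it does not hold (Lemma~\ref{le:table}). If $O_0(\opt,\varphi)$ accepts, then by Lemma~\ref{le:stretch}(b) the candidate fails in repairs with loss arbitrarily close to $\Delta^*$. Otherwise, every repair in which it fails has loss at least $\Delta^*+1/q$. This determines the robust answers.

(b) By Claim~2, a minimal repair exists exactly when $O_1(\opt,\mathit{true})$ accepts. A candidate is then a consistent answer exactly when $O_1(\opt,\varphi)$ rejects, for the same $\varphi$ as in (a).

Consider the homeomorphisms of $\Sph$ that map every simplex of $\T$ onto itself. By Lemma~\ref{le:stretch}(c), they map minimal repairs to minimal repairs. They also act transitively on each open simplex $\sigma$. So $g_t^*$ contains $\sigma$ or is disjoint from it. Since $g_t^*$ is closed, it is a union of closed simplices.

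The state of a point tells which triangles contain it, and therefore in which open simplex it lies. Let $\varphi$ demand a point of $\sigma$ that is outside all the slots of $t$. Then $\sigma\subseteq g_t^*$ exactly when $O_1(\opt,\varphi)$ rejects.
\end{proof}

\noindent Claim~1 also gives upper bounds, under the present semantics, for the two other decision problems raised in the conclusions of \cite{RBC11}.

\begin{corollary}\em
For fixed $\Psi$ and unary piece bounds, deciding whether $D$ has a repair without empty geometries is in NP. Deciding whether a given instance with rational vertices is a minimal repair of $D$ is in coNP.
\end{corollary}

\begin{proof}
Non-emptiness is a side condition. For the second problem, check in polynomial time that the given instance is a repair, and compute the area $a$ of its layout. The repair is not minimal exactly when $O_0(\lambda,\mathit{true})$ accepts, where $\lambda$ is the least multiple of $1/q$ greater than $a$.
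\end{proof}

\section{Lower Bounds}\label{se:lower}

For constraint (\ref{eq:sic}) and query (\ref{eq:range}), a polynomial time method is given in \cite{RBC11} for operational repairs, which may disconnect a parcel. For connected parcels, the same constraint and query already match the bound of Theorem~\ref{th:main}.

\begin{theorem}\label{th:hard}\em
CQA is $\PNP$-complete for constraint (\ref{eq:sic}) and query (\ref{eq:range}). Hardness holds for instances that consist of simple polygons with piece bounds $1$ and have a minimal repair.
\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{th:main}. For hardness we use the following $\PNP$-complete problem \cite{Kre88}. Given a satisfiable 3-CNF formula and a list $z_1,\ldots,z_m$ of some of its variables, decide whether $z_m$ is true in the satisfying assignments that are lexicographically largest on $z_1,\ldots,z_m$. Lichtenstein's reduction \cite{Lic82} makes the incidence graph of variables and clauses planar. It does not change the set of restrictions of satisfying assignments to the original variables. So we may assume that the formula is planar.

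Build a graph $G$ with a vertex for each literal and a vertex for each occurrence of a literal in a clause. Join complementary literals, join the occurrences within each clause, and join each occurrence to the complement of its literal. Give the literal $z_j$ the weight $2^m+2^{m-j}$, and give every other vertex the weight $2^m$. Write $\rho$ for these weights. An independent set of maximum weight $\rho^*$ has one vertex for each variable and each clause, and it encodes a lexicographically largest satisfying assignment. So either all such sets contain $z_m$ or none does, according to the answer.

Represent the vertices of $G$ by simple polygonal arcs that cross exactly when the vertices are adjacent. To do so, draw the incidence graph in the plane with a small disc at each node. In the disc of a variable, its two literals run side by side almost all the way around the rim. They cross at least once, and as often as needed to make the outer arc at each incoming edge the complement of the literal that occurs there. An occurrence starts between the two arcs, crosses the outer one, and follows its edge to the disc of the clause. There it crosses the other occurrences of that clause. This takes polynomial time, and we may assume that arcs meet only in proper crossings of two segments.

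Thicken the arc of $v$ to a corridor. Attach a rectangle of area $2\delta\rho(v)$, the {\em anchor}, at one end, and a rectangle of area $\delta\rho(v)$, the {\em tip}, at the other. Choose $\delta$ so small that the rectangles meet nothing else. Choose the corridors so thin that their total area is less than $\delta$ and they meet only in disjoint parallelograms. Polynomially many bits suffice. The resulting simple polygons are the parcels. Scale and translate the picture so that $W$ lies in the interior of the tip of $z_m$.

The parallelograms cut each parcel into a sequence of {\em cells}, each of which is a parallelogram or belongs to that parcel alone. In a repair, a parcel has positive area in a consecutive run of its cells. It {\em traverses} a parallelogram if it has area on both sides of it. Two parcels cannot traverse the same parallelogram, because their interiors would contain paths that cross.

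Given a repair, hand each cell entirely to a parcel that has area in it, if there is one, preferring a parcel that traverses it. Each parcel receives a consecutive run of cells, so the result is a repair, and the total area does not decrease. There are finitely many repairs of this form. Hence a minimal repair exists.

In a repair, let $U$ be the set of parcels that have area in both their anchor and their tip. They traverse all their parallelograms, so $U$ is independent. The total area is less than $\delta(2\rho(G)+\rho(U)+1)$. This bound drops by at least $\delta$ if a parcel outside $U$ has area in its tip. On the other hand, we can keep the parcels of a maximum weight independent set whole and reduce the others to their anchors. This gives area at least $\delta(2\rho(G)+\rho^*)$.

So in a minimal repair $\rho(U)=\rho^*$, and the parcels outside $U$ have no area in their tips. The parcels in $U$ contain their whole tips, since otherwise they could be enlarged. Therefore the parcel $z_m$ is a consistent answer exactly when the maximum weight independent sets contain $z_m$.
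\end{proof}

\noindent Finally, the piece bounds are necessary for Theorem~\ref{th:main}. The proof reduces from contractibility of loops, an idea familiar from distributed computing \cite{GK99}.

\begin{proposition}\label{pr:undec}\em
If the piece bounds are removed from Definition~\ref{de:repair}, then CQA is undecidable for two fixed denial constraints and a fixed range query, even on instances that have a minimal repair.
\end{proposition}

\begin{proof}
Fix a finite connected simplicial complex $K$ whose fundamental group has an unsolvable word problem \cite{Boo59}. After a barycentric subdivision, any pairwise adjacent vertices of $K$ span a simplex. It is undecidable whether a closed walk $v_1,\ldots,v_\ell$ in $K$, with $\ell\geq4$, is contractible.

We use one relation with a thematic attribute {\it class}. The classes are $*$, and $(v,0)$ and $(v,1)$ for the vertices $v$ of $K$. Two classes $(u,i)$ and $(v,j)$ are {\em incompatible} if $u$ and $v$ are distinct and not adjacent. Also, $*$ is incompatible with every $(v,1)$. The first constraint is as in (\ref{eq:sic}). The second forbids {\it Intersects} between tuples of incompatible classes. The query asks for the tuples that intersect $W$.

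Let $E$ be a smaller square concentric with $W$, and let $F$ be the closed frame between them. Cut $F$ radially into consecutive polygons $F_1,\ldots,F_\ell$. The instance has a tuple of class $(v,0)$ with geometry $E$ for each $v$, a tuple of class $(v_j,1)$ with geometry $F_j$ for each $j$, and a tuple $t_*$ of class $*$ with geometry $F$.

Keeping only $t_*$ and one copy of $E$ covers $W$. So the minimal repairs are the repairs that cover $W$. In such a repair, the connected set $F$ is covered by two disjoint closed sets: the geometry of $t_*$, and what remains of the $F_j$. So either $t_*$ is whole, or it is empty and every $F_j$ is whole. We show that the second case is possible exactly when the walk is contractible. It follows that $t_*$ is a consistent answer exactly when the walk is not contractible.

In the second case, let $C_v$ be the union of the geometries of classes $(v,0)$ and $(v,1)$. These closed sets cover $W$, and their nerve is a subcomplex of $K$. A partition of unity on small neighborhoods of the $C_v$ gives a map $W\to K$ that runs along the walk on $\partial W$. So the walk is contractible.

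Conversely, a contractible walk extends to a simplicial map from a triangulated disc whose boundary is an $\ell$-cycle. Identify the disc with $E$ so that the dual cell of the $j$-th boundary vertex meets $\partial E$ in $F_j\cap E$. Give the dual cell of each vertex with image $v$ to the tuple of class $(v,0)$. Dual cells that meet belong to adjacent vertices and share an edge. So we obtain geometries that cover $E$ and, together with the $F_j$, satisfy both constraints.
\end{proof}

\section{Conclusions}\label{se:concl}

We have shown that the area-minimal repair semantics of \cite{RBC11} can be computed exactly, provided that geometries are polygonal and have a bounded number of disjoint pieces. With unary bounds, CQA is in $\PNP$ in data complexity for all operator-free first-order constraints and queries. It is complete for this class already for non-overlapping parcels. The upper bound rests on the fact that binary constraints are preserved by majorities. This turns optimality into non-negative curvature, and the Euler characteristic then limits the number of curved vertices.

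Several questions remain. Our algorithm computes answers and cores without writing down a repair, and we have not determined how many vertices a minimal repair may need. The proof does not cover geometric operators, pieces of one geometry that touch each other, or non-polygonal regions. It would also be useful to classify the constraints for which CQA with connected geometries takes polynomial time.

\end{document}
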